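# Recovering Hoare Annotations from KAT Derivations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A partial correctness assertion can be proved from atomic assumptions either by annotating the program or by a derivation in Kleene algebra with tests (KAT). We ask whether a short derivation can be turned back into short annotations. For every monotone function given by a quantified Boolean formula, we construct an assertion that has a KAT derivation of polynomial size and whose annotations must define that function. Hence annotations by polynomial-size circuits always exist if and only if PSPACE ⊆ P/poly. Unconditionally, KAT derivations can be exponentially shorter than derivations in propositional Hoare logic without auxiliary variables. For tree-like KAT derivations, which never reuse a line, recovering annotations is exactly as hard as solving parity games, and Hoare logic needs only quasi-polynomially many lines.

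## 1 Introduction

Kozen [12] showed that the rules of propositional Hoare logic are theorems of KAT, so every Hoare proof can be replayed in the algebra. Almeida, Broda and Moreira [1] made this route effective. From an annotated program, their function $\mathsf{Gen}$ produces assumptions of the forms $bp\overline{b'}=0$ and $c\le c'$, and their partial derivatives decide KAT modulo any set $\Gamma$ of such assumptions. Only the first step needs annotations. This suggests a converse question. Given a short KAT derivation, from $\Gamma$, of a partial correctness assertion (PCA) about an unannotated program, can we find short annotations whose conditions follow from $\Gamma$?

Some annotations always exist, since Hoare logic with conjunction and disjunction rules is complete for atomic assumptions (Kozen and Tiuryn [13]). The problem is PSPACE-complete (Cohen and Kozen [6]), so neither formalism is expected to have short proofs of every valid PCA. These results do not compare the two formalisms on the same PCA, and we know of no earlier work that does.

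In this paper we answer the question. Annotations can be forced to compute any monotone function in PSPACE although the KAT derivation has polynomial size (Proposition 1). This gives an unconditional exponential speed-up of KAT over Hoare logic without auxiliary variables (Corollary 1). The speed-up depends on reusing lines. From a tree-like derivation we extract annotations computed by parity games of polynomial size (Proposition 2), and every such game is needed for some tree-like derivation (Proposition 3).

Several ideas come from elsewhere. Reading a monotone circuit off a proof is the method of feasible interpolation [14], and our Lemma 2(b) adapts Hrubeš's use of it in modal logic [10]. The closest separation we know is Jeřábek's, between modal proofs with and without substitution [11]. Our derivations use no substitution rule. Terauchi and Aiken [15] observed that a program composed with itself tends to need difficult invariants. We show that KAT can compare the two copies from atomic assumptions alone. Proofs of regular inclusions were read as programs on parse trees in [9], and parity games were related to propositional proofs in [4].

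## 2 Preliminaries

### 2.1 Derivations Modulo a Set of Assumptions

We use the notation of [1]. KAT expressions are built from actions $p\in\Sigma$ and Boolean expressions over primitive tests $T$. An *atom* is a truth assignment to $T$, and a *literal* is a primitive test or its negation. Throughout, $\Gamma$ is a finite set of assumptions $bp\overline{b'}=0$ and $c\le c'$, where $b,b',c,c'$ are Boolean.

Let $\mathsf{At}^\Gamma$ be the set of atoms that satisfy every $c\le c'$ in $\Gamma$. A *run* of $e$ is a guarded string of $e$ whose atoms lie in $\mathsf{At}^\Gamma$ and whose factors $\alpha p\beta$ satisfy $\alpha\le b\Rightarrow\beta\le b'$ for all $bp\overline{b'}=0$ in $\Gamma$. The inequality $e\le f$ follows from $\Gamma$ in KAT if and only if every run of $e$ is a run of $f$ [1, Prop. 6; 12].

A *derivation* from $\Gamma$ is a sequence of inequalities. Its axioms are:

- $e\le e$ and $e\le e+f$;
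- both directions of the axioms of idempotent semirings and, for Boolean expressions, of Boolean algebras;
- $1+ee^*\le e^*$ and $1+e^*e\le e^*$;
- the members of $\Gamma$.

Its rules are transitivity, monotonicity of $+$, $\cdot$ and $^*$, antitonicity of negation, and the left and right *induction rules*
$$\frac{f+eg\le g}{e^*f\le g}\qquad\qquad\frac{f+ge\le g}{fe^*\le g}.$$
The *size* of a derivation is the number of symbols in it and in $\Gamma$. It is *tree-like* if each line is used at most once as a premise.

Derivations are closed under substituting expressions for actions and Boolean expressions for tests. So a fixed inequality that holds on the runs of a fixed set of assumptions can be used as a derived rule, at the cost of a constant number of lines.

We say that $e$ *preserves* a literal $\ell$ if $\Gamma$ contains $\ell p\overline\ell=0$ for every action $p$ in $e$.

**Lemma 1.** *The following have tree-like derivations of polynomial size.*

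*(a) $\ell e\le e\ell$ and $\ell e\overline\ell\le0$, if $e$ preserves $\ell$. Also $e\ell\le\ell e$, if $e$ preserves $\overline\ell$.*

*(b) $\phi g\overline\phi\le\sum_{\ell\in\Lambda}\ell g\overline\ell$, if $\phi$ is built with $0,1,+,\cdot$ from the literals in $\Lambda$.*

*Proof.* We derive $\ell e\le e\ell$ by induction on $e$, using each induction hypothesis once. For a star, $\ell+e^*\ell e\le\ell+e^*e\ell\le e^*\ell$, and right induction applies. Multiplying by $\overline\ell$ gives the second inequality. The third follows from $e\ell=\ell e\ell+\overline\ell e\ell$. For (b), use induction on $\phi$: if $\phi$ is $\phi_1+\phi_2$ or $\phi_1\phi_2$, then $\phi g\overline\phi\le\phi_1g\overline{\phi_1}+\phi_2g\overline{\phi_2}$. ∎

### 2.2 Annotations and Hoare Derivations

We identify while programs with their encodings. Thus **skip** is $1$, a sequence is a product, **if** $a$ **then** $P$ **else** $Q$ is $aP+\overline aQ$, and **while** $a$ **do** $P$ is $(aP)^*\overline a$. The program **assume** $a$ abbreviates **while** $\overline a$ **do skip**, and is provably equal to $a$. The PCA $\{b\}P\{c\}$ is the inequality $bP\overline c\le0$.

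An *annotation* puts an assertion at every semicolon and every loop. It is *correct* if the conditions generated by $\mathsf{Gen}$ follow from $\Gamma$. Explicitly, $\{b\}R\{c\}$ is reduced as follows.

| $R$ | Conditions |
|---|---|
| $p$ | $bp\overline c=0$ |
| **skip** | $b\le c$ |
| $P;\{d\}\,Q$ | $\{b\}P\{d\}$, $\{d\}Q\{c\}$ |
| **if** $a$ **then** $P$ **else** $Q$ | $\{ba\}P\{c\}$, $\{b\overline a\}Q\{c\}$ |
| **while** $a$ **do** $\{i\}\,P$ | $b\le i$, $\{ia\}P\{i\}$, $i\overline a\le c$ |

Assertions are Boolean functions of $T$. We measure them by circuit size, so our lower bounds also hold for Boolean expressions.

A *Hoare derivation* is a sequence of PCAs in the system of [13]. Its axioms are $\{b\}p\{b'\}$ for $bp\overline{b'}=0$ in $\Gamma$, together with $\{b\}\mathbf{skip}\{b\}$, $\{0\}P\{0\}$ and $\{1\}P\{1\}$. It has the usual rules for sequences, conditionals, loops and weakening. It also infers $\{b_1b_2\}P\{c_1c_2\}$ and $\{b_1+b_2\}P\{c_1+c_2\}$ from $\{b_1\}P\{c_1\}$ and $\{b_2\}P\{c_2\}$. We count only lines: assertions may have any size, and weakening may use any implication true on $\mathsf{At}^\Gamma$.

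### 2.3 Game Circuits

A *game circuit* is a finite directed graph with designated outputs. Each node is either an input, without successors, or an $\vee$- or $\wedge$-node with a natural number as priority. Given Boolean inputs, Even moves at $\vee$-nodes and Odd at $\wedge$-nodes, and a player who cannot move loses. Even wins a play that reaches an input of value 1, or an infinite play whose highest recurring priority is even. A node has value 1 if Even wins from it.

These values are monotone in the inputs, and acyclic game circuits are ordinary monotone circuits. We need three known facts.

**(G1)** Plugging outputs of one circuit into inputs of another computes the composition. Suppose that outputs $o(x,y)$ are fed back to the inputs $y$, through nodes with a new highest priority. Then all nodes take their values at the least fixpoint $\mu y.o(x,y)$ if that priority is odd, and at the greatest fixpoint $\nu y.o(x,y)$ if it is even [3].

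**(G2)** For a circuit with priorities $1,\dots,d$, the values of the non-input nodes form the vector $\sigma_dX_d\cdots\sigma_1X_1.\,\phi(x,X_1,\dots,X_d)$. Here $\sigma_k$ is $\mu$ for odd $k$ and $\nu$ for even $k$. The component $\phi_j$ is the disjunction or conjunction over the successors of node $j$, where a non-input successor $j'$ of priority $k$ is read as $X_{k,j'}$ [8, 3].

**(G3)** A game circuit of size $N$ has an equivalent monotone circuit of size $N^{O(\log N)}$. Indeed, its product with a deterministic safety automaton of that size, depending only on $N$, is an equivalent safety game [5; 7, Prop. 3.2 and §4]. A safety game with $K$ positions is solved by $K$ rounds of monotone iteration. If the highest priorities of all cycles have the same parity, the game is already a safety or reachability game, and polynomial size suffices.

## 3 Short Derivations with Hard Annotations

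### 3.1 Forcing an Assertion

Let $F$ be a monotone Boolean function of the tests $x=(x_1,\dots,x_l)$. Suppose that $\Gamma$ has no assumptions $c\le c'$, and that its assumptions about an action $m$ are exactly
$$x_i\,m\,\overline{x_i}=0\qquad(1\le i\le l).$$
So $m$ may do anything except make some $x_i$ false. A PCA $\{1\}\,P;(m;Q)\,\{c\}$, with no $m$ in $P$ or $Q$, *forces* $F$ if for every $a\in\{0,1\}^l$:

- when $F(a)=1$, some run of $P$ ends in an atom with $x=a$;
- when $F(a)=0$, every atom with $x=a$ starts a run of $Q$ that ends in $\overline c$.

**Lemma 2.** *Suppose that a PCA forces $F$.*

*(a) In every correct annotation, the assertion between $m$ and $Q$ is equivalent to $F$.*

*(b) If the PCA has a Hoare derivation with $N$ lines, then $F$ has a monotone circuit with at most $N$ gates.*

*Proof.* (a) Let $d$ be the assertion and let $\alpha$ be an atom with $x=a$. If $F(a)=1$, some run of $P;m$ ends in $\alpha$, so $\alpha\le d$. If $F(a)=0$, then $\alpha\not\le d$, because $\{d\}Q\{c\}$ is valid.

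(b) Discard unused lines. Every remaining program that contains $m$ is $R_1mR_2$, with $R_1\in\{1,P\}$ and $R_2\in\{1,Q\}$. To each line $\{b\}R_1mR_2\{d\}$ we assign a gate $g(x)$ such that $\{b\}R_1\{g\}$ and $\{g\}R_2\{d\}$ are valid.

An axiom receives $x_i$, $0$ or $1$. A conjunction or disjunction step receives the corresponding gate, applied to those of its premises. A weakening or sequence step keeps the gate of its premise containing $m$. This is correct because the other premise or side condition is valid. At the last line, the two forcing conditions give $F\le g$ and $g\le F$. ∎

### 3.2 Evaluating a Formula Twice

Consider $F(x)=\mathsf Q_ny_n\cdots\mathsf Q_1y_1\,\phi(x,y)$, where $\phi$ is in negation normal form and no $x_i$ is negated. We write a program that evaluates $F$, and assert that a positive answer is repeated after the input has been increased.

The tests are $x_i$, $y_k$, $z_k$ and $r$. The actions are $m$ and the assignments $t:=0$ and $t:=1$, for $t$ among $y_k,z_k,r$. Besides the assumptions on $m$, the set $\Gamma$ says that an assignment establishes its literal and preserves both literals of every other test.

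Let $\rho_k$ be $r$ if $\mathsf Q_k=\exists$, and $\overline r$ otherwise. Define
$$
\begin{aligned}
W_0&=\mathbf{if}\ \phi\ \mathbf{then}\ r:=1\ \mathbf{else}\ r:=0,\\
W_k&=y_k:=0;\ z_k:=1;\ \mathbf{while}\ z_k\ \mathbf{do}\\
&\qquad\big(W_{k-1};\ \mathbf{if}\ \rho_k+y_k\ \mathbf{then}\ z_k:=0\ \mathbf{else}\ y_k:=1\big).
\end{aligned}
$$
The program $W_k$ calls $W_{k-1}$ with $y_k=0$. Unless the result $\rho_k$ settles the quantifier, it calls $W_{k-1}$ again with $y_k=1$. So $W_k$ is deterministic and terminating, and it leaves the value of $\mathsf Q_ky_k\cdots\mathsf Q_1y_1\,\phi$ in $r$. It has polynomial size, as it contains a single occurrence of $W_{k-1}$.

**Proposition 1.** *The PCA*
$$\{1\}\ (W_n;\mathbf{assume}\ r);\,(m;W_n)\ \{r\}$$
*forces $F$, and a derivation of it from $\Gamma$ can be constructed from the formula in polynomial time.*

*Proof.* Forcing follows from the description of $W_n$. Let $u=(\sum_{p\in\Sigma}p)^*$, and let $v_k$ be the star of the sum of the assignments to $r$ and to $y_j,z_j$ with $j\le k$. Put
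$$D_k=\sum_{j>k}\big(y_j\,u\,\overline{y_j}+\overline{y_j}\,u\,y_j\big).$$
The following auxiliary inequalities have derivations of polynomial size. By Lemma 1(a), $x_iu\overline{x_i}\le0$ and $v_kD_kv_k\le D_k$. By structural induction, $W_k\le v_k$, and $e\le u$ for every expression $e$.

We derive, for $k=0,\dots,n$ in turn,
$$W_k\,r\,u\,W_k\,\overline r\ \le\ D_k.\tag{1}$$
This says that two calls with the same outer variables cannot answer first yes and then no.

For $k=0$, the assumptions on $r:=0$ and $r:=1$ give $W_0r\le\phi u$ and $W_0\overline r\le\overline\phi v_0$. By Lemma 1(b), the left side of (1) is then below
$$\phi u\overline\phi\,v_0\le\Big(D_0+\sum_ix_iu\overline{x_i}\Big)v_0\le D_0.$$

Let $k>0$, write $v=v_k$ and $\rho=\rho_k$, and let $\ell$ range over $y_k,\overline{y_k}$. We claim that
$$W_k\,\rho\le\sum_\ell v\,\ell\,W_{k-1}\,\rho\,\ell\,v,\tag{2}$$
$$W_k\,\overline\rho\le v\,\ell\,W_{k-1}\,\overline\rho\,\ell\,v\qquad\text{for each }\ell.\tag{3}$$
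To see this, replace $W_{k-1}$ by an action $w$ that preserves the literals of $y_k$ and $z_k$. Replace $v$ by the star of the sum of $w$ and the four assignments to $y_k,z_k$. A run ending in $\rho$ contains a call of $w$ that ended in $\rho$. A run ending in $\overline\rho$ contains a call for each value of $y_k$, and both ended in $\overline\rho$.

So the modified inequalities hold on runs. They do not depend on $k$, and hence have fixed derivations. Substituting $W_{k-1}$ for $w$, and using Lemma 1(a) and $W_{k-1}\le v$, gives (2) and (3).

One of the factors $W_kr$ and $W_k\overline r$ in (1) is $W_k\rho$. Apply (2) to it and distribute. In the summand for $\ell$, apply (3) with the same $\ell$ to the other factor. Absorbing the middle part into $u$, we obtain
$$
\begin{aligned}
W_k\,r\,u\,W_k\,\overline r
&\le\sum_\ell v\,\ell\,\big(W_{k-1}\,r\,u\,W_{k-1}\,\overline r\big)\,\ell\,v\\
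&\le\sum_\ell v\,\ell\,D_{k-1}\,\ell\,v\ \le\ v\,D_k\,v\ \le\ D_k.
\end{aligned}
$$
The third step uses $\ell\,(y_ku\overline{y_k}+\overline{y_k}uy_k)\,\ell=0$. The second uses the already derived line (1) for $k-1$, once for each $\ell$. Each level therefore adds only polynomially many symbols.

Finally, $D_n=0$ and $m\le u$, so (1) for $k=n$ gives the PCA. ∎

### 3.3 Consequences

**Corollary 1.** *There are $\varepsilon>0$ and, for infinitely many $s$, a set $\Gamma$ and a PCA with a KAT derivation of size $s$, such that every Hoare derivation of the PCA from $\Gamma$ has at least $2^{s^\varepsilon}$ lines.*

*Proof.* The existence of a $k$-clique in an $n$-vertex graph is expressed by an existential formula of polynomial size in which the edge variables are not negated. For suitable $k$, this function needs monotone circuits of size $2^{\Omega((n/\log n)^{1/3})}$ [2]. Apply Proposition 1 and Lemma 2(b). ∎

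The size of the annotations themselves is governed by a standard complexity question.

**Corollary 2.** *The following are equivalent.*

1. *There is a polynomial $q$ such that every PCA with a derivation of size $s$ has a correct annotation by circuits of size $q(s)$.*
2. *PSPACE ⊆ P/poly.*

*Proof.* On inputs of a given length, a PSPACE language is defined by a quantified formula of polynomial size. Treat negated inputs as separate variables. Proposition 1 and Lemma 2(a) then show that (1) implies (2).

Conversely, annotate each point of a valid $\{b\}P\{c\}$ with the set of atoms in which an execution starting in $b$ can reach that point. This annotation is correct. Membership in these sets is a reachability problem on pairs of a point and an atom, and is decidable in polynomial space. So (2) implies (1). ∎

Allowing history variables does not change the picture, unless PSPACE ⊆ NP/poly. Suppose that we add tests, and assumptions $bp\overline{b'}=0$, so that every old run lifts to a new run from every extension of its first atom. If $d$ is the assertion after $m$ in a correct annotation, the proof of Lemma 2(a) shows that $F(a)=1$ if and only if some extended atom with $x=a$ satisfies $d$. Thus $d$ is a nondeterministic circuit for $F$.

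## 4 Annotating Tree-Like Derivations

The derivation in Proposition 1 uses each line (1) twice. We now show that annotations can be recovered when lines are not reused. The method is to carry annotations backwards through the derivation, for which we first extend them to all expressions.

### 4.1 Labellings

Number the assumptions $b_jp_j\overline{b'_j}=0$ and introduce a variable $w_j$ for each. A *label* of $p$ is a monotone Boolean function $M$ of the variables $w_j$ with $p_j=p$. Write $M(b)$ and $M(b')$ for the results of substituting $b_j$, respectively $b'_j$, for every $w_j$. A monotone circuit for $M$ gives a Hoare derivation of $\{M(b)\}p\{M(b')\}$ with one line per node. The derivative $\Pi b'$ of [1] corresponds to a label that is a conjunction.

For assertions $I$ and $J$, a *labelling of $e$ from $I$ to $J$* is defined as follows. Inequalities are read on $\mathsf{At}^\Gamma$.

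- If $e$ is $0$, $1$, a primitive test or a negation, the labelling is empty, and we require $Ie\le J$.
- For an action, it is a label $M$ with $I\le M(b)$ and $M(b')\le J$.
- For $e_1+e_2$, it consists of labellings of $e_1$ and $e_2$, both from $I$ to $J$.
- For $e_1e_2$, it is $(L_1,K,L_2)$, where $L_1$ labels $e_1$ from $I$ to $K$, and $L_2$ labels $e_2$ from $K$ to $J$.
- For $e_1^*$, it is $(K,L)$, where $I\le K\le J$ and $L$ labels $e_1$ from $K$ to $K$.

A labelling together with its two ends is thus a vector of $O(|e|)$ Boolean functions. Structural induction gives the following properties.

**(L1)** A labelling remains one if $I$ is decreased or $J$ is increased.

**(L2)** For a fixed $e$, these vectors are closed under componentwise $\wedge$ and $\vee$, and include the all-0 and all-1 vectors.

**(L3)** A Boolean expression $a$ has a labelling from $I$ to $J$ if and only if $Ia\le J$. One is obtained by putting $I'a_1$ in the middle of each product $a_1a_2$ that is entered with $I'$.

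### 4.2 The Extraction

We apply game circuits to vectors of functions pointwise, that is, separately for each valuation of the variables.

**Lemma 3.** *From a tree-like derivation of $e\le f$ of size $s$, one can construct in polynomial time a game circuit of size $O(s)$ that maps every labelling of $f$ from $I$ to $J$ to a labelling of $e$ from $I$ to $J$. Its inputs are $I$, $J$, the entries of the given labelling, the literals, and the variables $w_j$.*

*Proof.* We use induction on the derivation. Assertions will be computed only from assertions and literals, and labels of $p$ only from labels of $p$ and its variables $w_j$. So the outputs have the required types.

*Axioms.* Any line between Boolean expressions is true on $\mathsf{At}^\Gamma$, and (L3) handles it directly. An assumption $b_jp\overline{b'_j}\le0$ is labelled with $b_j$ before $p$, with $w_j$ on $p$, and with $b'_j$ after $p$, using (L3) inside $b_j$.

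For $e(f+g)\le ef+eg$ we are given $(L,K,L_f)$ and $(L',K',L_g)$. Label $e$ with $L\wedge L'$, put $KK'$ in the middle, and keep $L_f$ and $L_g$. This is a labelling by (L1) and (L2). For $(f+g)e\le fe+ge$, use $\vee$ instead.

For $0e\le0$, put $0$ in the middle and use the all-0 labelling of $e$. For $e0\le0$, use $1$ instead. For $1+ee^*\le e^*$ and $1+e^*e\le e^*$ we are given $(K,L)$. Label $e$ with $L$, put $K$ in the middle, and keep $(K,L)$ on $e^*$. The remaining axioms only require copying, deleting or rearranging entries, with (L1).

*Rules.* For transitivity, compose the two circuits. For monotonicity, apply the circuits of the premises to the corresponding parts of the labelling.

Consider left induction, and let $\Phi$ be the circuit for its premise $f+eg\le g$. We are given a labelling $L_0$ of $g$ from $I_0$ to $J$. Applied to any labelling $L$ of $g$ from $I$ to $J$, the circuit $\Phi$ returns:

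- a labelling $L_f$ of $f$ from $I$ to $J$;
- an assertion $K$ and a labelling $L_e$ of $e$ from $I$ to $K$;
- a labelling $L'$ of $g$ from $K$ to $J$.

Define the monotone map
$$\Psi(I,L)=(I_0\vee K,\ L_0\vee L').$$
By (L2), $\Psi$ sends labellings of $g$ ending in $J$ to labellings of $g$ ending in $J$. The all-0 vector is one, by (L1). The least fixpoint $(I,L)$ of $\Psi$ is a finite iterate from that vector, so it is one too.

At this fixpoint, $I_0\le I$ and $K\le I$. Hence $L_e$ labels $e$ from $I$ to $I$, and $((I,L_e),I,L_f)$ labels $e^*f$ from $I_0$ to $J$. By (G1), all these entries are computed by a single copy of $\Phi$ with feedback edges. Right induction is dual: it fixes $I$, varies $J$, and takes a greatest fixpoint, starting from the all-1 vector.

The circuit of each premise is used once, and each step adds a number of nodes and edges linear in the size of its lines. ∎

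**Proposition 2.** *Suppose that a PCA has a tree-like derivation from $\Gamma$ of size $s$.*

*(a) A correct annotation, whose assertions are given by game circuits over the literals, can be computed from the derivation in polynomial time.*

*(b) The PCA has a correct annotation by circuits of size $s^{O(\log s)}$, and a Hoare derivation with $s^{O(\log s)}$ lines.*

*(c) If only one of the two induction rules is used, both bounds in (b) are polynomial.*

*Proof.* Apply Lemma 3 to $bP\overline c\le0$ and to the empty labelling of $0$ from $1$ to $0$. By (L1) and (L3), we obtain a labelling of $P$ from $b$ to $c$. Annotate each semicolon with the middle assertion of its product, and each loop with the assertion of its star. The conditions of Section 2.2 follow from (L1) and the definition of a labelling. This proves (a).

By (G3), all assertions and labels have circuits of size $s^{O(\log s)}$, and those for the labels are monotone. The latter give Hoare derivations for the action occurrences. Each program construct needs a constant number of further lines. This proves (b).

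Under the hypothesis of (c), every cycle passes through a feedback node, and all feedback priorities have the same parity. So the last part of (G3) applies. ∎

**Corollary 3.** *For a smaller $\varepsilon>0$, every tree-like KAT derivation of the PCAs of Corollary 1 has size at least $2^{s^\varepsilon}$, for large $s$.*

*Proof.* Combine Corollary 1 with Proposition 2(b). ∎

## 5 Forcing Parity Games

In this section we show that the game circuits of Proposition 2 cannot be replaced by anything weaker.

**Proposition 3.** *From a game circuit computing $F(x)$, one can construct in polynomial time a set $\Gamma$, a PCA that forces $F$, and a tree-like derivation of that PCA from $\Gamma$.*

*Proof.* Renumber the priorities so that $d$ is linear in the size of the circuit. By (G2), $F$ is a component $j_0$ of $F_d$, where $F_0=\phi$ and $F_k=\sigma_kX_k.F_{k-1}$. The vector $F_k$ depends on the list of tests $E_k=(x,X_{k+1},\dots,X_d)$.

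*The programs.* We use the tests $x$, vectors of tests $X_1,\dots,X_d,Y_0,\dots,Y_d$, and loop guards $z_1,\dots,z_d$. For each vector $U$ there is an action $h_U$ that chooses $U$ freely. It preserves all literals of $x$ and of the other vectors. The only other assumptions are those on $m$. In particular, none mentions a guard.

Write $[U\le V]$ for $\prod_j(\overline{U_j}+V_j)$. Let $A_0=[Y_0\le\phi]$ and $B_0=[\phi\le Y_0]$. For $k>0$, abbreviate
$$X=X_k,\quad Y=Y_k,\quad Z=Y_{k-1},\quad A=A_{k-1},\quad B=B_{k-1},\quad h=h_Xh_Z.$$
If $\sigma_k=\mu$, define
$$
\begin{aligned}
A_k&=h\,[X\le0]\,\big(h_Z\,A\,h_X\,[X\le Z]\big)^*\,[Y\le X]\,h,\\
B_k&=h\,[Z\le X]\,[X\le Y]\,B\,h.
\end{aligned}
$$
If $\sigma_k=\nu$, define
$$
\begin{aligned}
A_k&=h\,A\,[Y\le X]\,[X\le Z]\,h,\\
B_k&=h\,[X\le Y]\,\big([Z\le X]\,h_X\,B\,h_Z\big)^*\,[1\le X]\,h.
\end{aligned}
$$
These expressions have polynomial size. Both $A$ and $B$ commute with the literals of $X$, $Y$, $Z$ and $E_k$, by Lemma 1(a).

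By induction on $k$, the expression $A_k$ has a run from every atom with $Y_k\le F_k$, and $B_k$ has one from every atom with $F_k\le Y_k$. In the two expressions without a new loop, choose $X=Z=F_k$. In the loop for $\mu$, let $X$ go through the iterates of $F_{k-1}$ from $0$ up to $F_k$. In the loop for $\nu$, let it go through the iterates from $1$ in reverse order, beginning at $F_k$. In both loops, $Z$ is $F_{k-1}(X)$ at each inner call.

To obtain while programs $\hat A_k$ and $\hat B_k$, replace tests by **assume** commands and the star $e^*$ of level $k$ by **while** $z_k$ **do** $e$. Monotonicity gives tree-like derivations of $\hat A_k\le A_k$ and $\hat B_k\le B_k$. The runs just described survive: an action precedes the first evaluation of $z_k$ and separates any two evaluations, and actions may set $z_k$ freely.

With $t=Y_{d,j_0}$, our PCA is
$$\{1\}\ \big(h_{Y_d};\mathbf{assume}\ t;\hat A_d\big);\,\big(m;(h_{Y_d};\hat B_d)\big)\ \{t\}.$$
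It forces $F$, since each $h_{Y_d}$ can choose $Y_d=F_d(x)$.

*The derivation.* For a list $U$ of tests, write $\langle U\rangle e=\sum_jU_j\,e\,\overline{U_j}$. We show that, for every expression $g$,
$$\langle Y_k\rangle(A_k\,g\,B_k)\ \le\ \langle E_k\rangle(A_k\,g\,B_k)\tag{4}$$
has a tree-like derivation of size polynomial in the circuit and in $g$.

For $k=0$, we have $Y_{0,j}A_0\le\phi_jA_0$ and $B_0\overline{Y_{0,j}}\le B_0\overline{\phi_j}$, so Lemma 1(b) applies.

Let $k>0$ and $\sigma_k=\mu$. Write $E=E_k$ and put
$$
\begin{aligned}
C&=h_Z\,A\,h_X\,[X\le Z], & f_0&=[Y\le X]\,h\,g\,h\,[Z\le X]\,[X\le Y]\,B,\\
f&=C^*f_0, & J&=\langle X\rangle f+\langle E\rangle f.
\end{aligned}
$$
Then $A_kgB_k=h[X\le0]fh$. We prepare a left induction with invariant $J$.

First, the tests $[Y\le X]$ and $[X\le Y]$ in $f_0$ give
$$\langle Y\rangle f_0\le\langle X\rangle f_0\le J.$$
Second, $C$ commutes with $E$ and $Cf\le f$, so $C\langle E\rangle f\le J$.

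Third, write $A\,h_X[X\le Z]\,f$ as $Ag'B$. The test $[X\le Z]$ in $C$ gives $CX_j\le h_ZZ_jA\,h_X[X\le Z]$. The test $[Z\le X]$ in $f$ gives $f\overline{X_j}\le f\overline{Z_j}$. Therefore
$$
\begin{aligned}
C\langle X\rangle f
&\le h_Z\,\langle Z\rangle(Ag'B)\\
&\le h_Z\big(\langle X\rangle(Ag'B)+\langle E\rangle(Ag'B)\big)\\
&=\langle X\rangle(Cf)+\langle E\rangle(Cf)\ \le\ J.
\end{aligned}
$$
The second step is (4) for $k-1$ and $g'$.

Together these give $\langle Y\rangle f_0+CJ\le J$. By left induction, and since $C^*$ commutes with $Y$, we get $\langle Y\rangle f\le J$. Multiply by $h[X\le0]$ on the left and by $h$ on the right. The summand $\langle X\rangle f$ vanishes, and $h$ commutes with $Y$ and $E$, so (4) follows.

For $\sigma_k=\nu$, reverse all products in this argument, negate all primitive tests, and exchange $A$ with $B$. This fixes each operator $\langle U\rangle$, turns $[U\le V]$ into $[V\le U]$ and $[X\le0]$ into $[1\le X]$, and exchanges the two induction rules. It turns the definitions for $\mu$ into those for $\nu$, up to the order of the two actions in $h$, which plays no role.

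In either case (4) for $k-1$ is used exactly once, with $|g'|\le|g|+O(|A_k|+|B_k|)$. All other steps have tree-like derivations of polynomial size, by Lemma 1(a). This proves the claim about (4).

Finally, take $k=d$ and $g=m\,h_{Y_d}$. Every action preserves each $x_i$, so the right side of (4) is provably $0$. Hence $t\,A_d\,m\,h_{Y_d}\,B_d\,\overline t\le0$, which gives the PCA. ∎

**Corollary 4.** *For PCAs with tree-like derivations of size $s$:*

*(a) correct annotations by circuits of size $s^{O(1)}$ always exist if and only if parity games are in P/poly;*

*(b) Hoare derivations with $s^{O(1)}$ lines always exist if and only if game circuits have equivalent monotone circuits of polynomial size.*

*Proof.* The "if" directions follow from the proof of Proposition 2. The converses follow from Proposition 3 and Lemma 2. For (a), we need one game circuit that solves all games with $N$ vertices. Take $N$ nodes for each owner and each priority up to $2N$. Use inputs $x_{jj'}$ and $x'_{jj'}$ for the presence and absence of each edge. Connect a node $j$ of Even as $\bigvee_{j'}(x_{jj'}\wedge j')$, and a node of Odd as $\bigwedge_{j'}(x'_{jj'}\vee j')$, giving the auxiliary nodes priority 0. ∎

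Recent preprints report that parity games are in P (see [16] and the account in [17]). None of our proofs depends on this. Granting it, Proposition 2(a) yields ordinary circuits for the annotations in polynomial time.

## 6 Conclusion

For atomic assumptions, KAT and propositional Hoare logic prove the same PCAs, but at very different costs. A KAT derivation can relate two parts of a run without ever describing the state between them. Recovering that description takes parity games when lines are used once, and all of PSPACE when they may be reused.

The lower bound of Corollary 1 concerns Hoare logic without auxiliary variables. With history variables we have only the conditional bound of Section 3.3. We have also not proved any lower bound for unrestricted KAT derivations of PCAs from atomic assumptions, and it would be interesting to have one.
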